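# A Chernoff–Savage Theorem for Reciprocal-Risk Weights in Partially Overlapping Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Composite estimation requires a weight for each loss function. For partially overlapping models, Shin, Fine, and Liu (2016) suggested dividing each loss by its fitted risk, as a heuristic for balancing the losses. We determine the efficiency of this rule for check losses at equally spaced quantile levels. When the number of levels grows, at any rate, the estimator of the shared coefficients is asymptotically normal and never less efficient than least squares. This holds under an independence condition on the design, and the part of the model that is not shared may be misspecified. The variance is bounded in terms of the geometric mean of the risks, which gives conservative confidence intervals without density estimation or resampling. The reciprocal is the only function of the risk with this efficiency guarantee. Near the normal law, in every smooth bounded direction, it is strictly more efficient than each fixed weight function, including the one that generates normal scores. A bound for finitely many levels is also given.

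**Key words and phrases:** Asymptotic relative efficiency, composite quantile regression, normal scores, overlapping, regression rank scores, Stein kernel.

## 1. Introduction

Regression quantiles at several levels describe different parts of the distribution of a response. Some covariates may have the same coefficient at every level while others do not. Shin, Fine, and Liu (2016) call such models partially overlapping and fit them with a weighted sum of loss functions. Their adaptive composite M-estimator (ACME) learns the overlap by penalization, and has the limit law of the oracle estimator that knows it.

We study this oracle estimator for the check losses $\rho_\tau(u)=u(\tau-1\{u<0\})$ at the levels $\tau_k=k/(K+1)$. Let $x$ contain the covariates with shared coefficients, and let $z$ contain the intercept and the other covariates. Given independent identically distributed observations, the estimator $\hat\theta$ is obtained by minimizing

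$$\sum_{k=1}^K \hat w_k\sum_{i=1}^n\rho_{\tau_k}(y_i-x_i^T\theta-z_i^Tb_k) \tag{1.1}$$

over $\theta,b_1,\dots,b_K$.

Optimal weights are hard to find under partial overlap. Section 3 of Shin, Fine, and Liu (2016) therefore proposes, up to normalization,

$$\hat w_k=1/\hat R_k, \tag{1.2}$$

where $\hat R_k$ is the average loss of a separate fit of the $k$th model. The aim is to put the losses on a common scale, and the supporting evidence is numerical. We call (1.2) the reciprocal-risk weights and ask how efficient they are.

The normal law suggests the answer. Write $R(\tau)$ for the minimal check risk at level $\tau$, and let $\gamma(\tau)=\phi(\Phi^{-1}(\tau))$. For normal errors with variance $\sigma^2$ we have $R=\sigma\gamma$, and $1/\gamma$ is exactly the efficient weight function. We prove that, relative to least squares, this is the worst case. Under the assumptions of Section 2, as $K\to\infty$, the composite and least squares estimators have asymptotic covariances $V\Sigma^{-1}$ and $\sigma^2\Sigma^{-1}$, where

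$$V\ \le\ 2\pi e\,\exp\Big\{2\int_0^1\log R(\tau)\,d\tau\Big\}\ \le\ \sigma^2 . \tag{1.3}$$

For completely overlapping models, Zou and Yuan (2008) showed that equal weights retain at least 70% of the efficiency of least squares as $K\to\infty$. Their limiting variance is that of the Wilcoxon estimator, so the sharp constant is the 0.864 of Hodges and Lehmann (1956). Ghosh et al. (2026) obtained 0.864 for a Wilcoxon estimator with misspecified covariate adjustment, in a design-based framework. Chernoff and Savage (1958) proved that normal scores attain the constant 1 in the location model, and Gastwirth and Wolff (1968) gave a proof by Jensen's inequality. All of these results concern scores fixed in advance. The rule (1.2) depends on the data and makes no reference to the normal law. We show that it has the same guarantee as normal scores and improves on them near normality.

Smaller asymptotic variances are available if one estimates the error density or its score; see Koenker (1984), Bradic, Fan, and Wang (2011), and Feng et al. (2024). We do not claim to improve on those variances. The rule (1.2) uses only the minimized objective values, and involves no smoothing.

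Our limit theorem uses the regression rank scores of Gutenbrunner and Jurečková (1992). Gutenbrunner et al. (1993) treated unbounded score functions for errors independent of the covariates, under tail conditions on the density. Tu et al. (2026) relate weighted composite quantile regression to rank regression with bounded scores. Here the scores may be unbounded and estimated, the quantile models may be misspecified, and the growth of $K$ is unrestricted.

Section 2 gives the model and the limit theorem. Section 3 contains the efficiency results, Section 4 works out examples, and Section 5 concludes. Proofs are in the Appendix.

## 2. Oracle Estimator with Many Quantile Levels

### 2.1. Models and notations

Let $x\in\mathbb R^p$ and $z\in\mathbb R^q$, where the first coordinate of $z$ is 1, and let

$$y=x^T\theta^0+\eta .$$

We make three assumptions.

**A1.** $x=\Pi z+v$ for a matrix $\Pi$, where $v$ is independent of $(z,\eta)$, $\mathbb Ev=0$, and $\Sigma=\mathbb Evv^T$ is finite and positive definite.

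**A2.** $\mathbb E|\eta|<\infty$, and $\mathbb Ezz^T$ is finite and positive definite.

**A3.** Given $z$, the variable $\eta$ has an absolutely continuous density $f(\cdot\mid z)$. The score $\ell=-f'(\eta\mid z)/f(\eta\mid z)$ satisfies $I=\mathbb E\ell^2<\infty$.

When $z=1$, this is the classical linear model with any nondegenerate square-integrable design, and the overlap is complete. Assumption A1 also holds for a randomized treatment $x$ with a constant effect. It holds for jointly normal covariates if $\eta$ is independent of $x$ given $z$. The conditional mean and quantiles of $\eta$ need not be linear in $z$.

By A1 and Jensen's inequality,

$$R(\tau)=\min_{\theta,b}\mathbb E\rho_\tau(y-x^T\theta-z^Tb)=\min_b\mathbb E\rho_\tau(\eta-z^Tb),$$

so $\theta^0$ is common to all levels. Let $b_\tau$ be a minimizer on the right, and put

$$a_\tau=\tau-1\{\eta<z^Tb_\tau\},\qquad h(\tau)=\mathbb Ef(z^Tb_\tau\mid z).$$

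We write $m(\tau)=\tau(1-\tau)$ and $C(\tau,\tau')=\min(\tau,\tau')-\tau\tau'$. Unmarked integrals are Lebesgue integrals over $(0,1)$.

**Lemma 1.** *Suppose A1–A3 hold.*

(a) *Up to null sets, $a_\tau$ does not depend on the choice of $b_\tau$. The map $\tau\mapsto a_\tau$ is continuous in $L^2$, and*
$$\mathbb Ea_\tau=0,\qquad \mathbb Ea_\tau^2=m(\tau),\qquad \mathbb Ea_\tau a_{\tau'}\le C(\tau,\tau'),\qquad \mathbb E\ell a_\tau=h(\tau).$$

(b) *$R$ is positive and concave on $(0,1)$, and $h>0$ almost everywhere. The measure $\mu=-R''$ satisfies $\mu(d\tau)\ge d\tau/h(\tau)$, and*
$$R(\tau)=\int C(\tau,\tau')\,\mu(d\tau')\ \ge\ \int\frac{C(\tau,\tau')}{h(\tau')}\,d\tau' . \tag{2.1}$$

Inequality (2.1) links the minimum values of the risks to their curvatures $h$. This is why the fitted risks carry information about efficient weighting.

If $\mathbb E\eta^2<\infty$, let $\varepsilon$ be the residual of the population least squares regression of $\eta$ on $z$, and let $\sigma^2=\mathbb E\varepsilon^2$. By A1, the least squares estimator of $\theta^0$ from regressing $y$ on $(x,z)$ has asymptotic covariance $\sigma^2\Sigma^{-1}$. If $\mathbb E\eta^2=\infty$, set $\sigma=\infty$.

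### 2.2. Asymptotic properties of the oracle estimator

A *weight function* is a continuous $w:(0,1)\to(0,\infty)$ such that $mw$ is bounded. Examples are $1$, $1/\gamma$, and $1/R$. Positive data-driven weights *track* $w$ if, for every $\delta>0$,

$$\max_k m(\tau_k)\hat w_k=O_p(1),\qquad \max_{k:\,m(\tau_k)\ge\delta}|\hat w_k-w(\tau_k)|=o_p(1).$$

Let $\hat R(\tau)=\min_{\theta,b}n^{-1}\sum_i\rho_\tau(y_i-x_i^T\theta-z_i^Tb)$.

**Lemma 2.** *Under A1–A3, the weights (1.2) with $\hat R_k=\hat R(\tau_k)$ track $1/R$, for any sequence $K=K_n$. The same holds if $\hat R_k$ is the average loss of a fit that minimizes the average loss plus a penalty lying between $0$ and $\lambda_n\|(\theta,b)\|_1$, where $\lambda_n\to0$.*

The second statement covers initial fits with the SCAD penalty, as used for ACME. Let $\nu_K$ put mass $1/(K+1)$ at each $\tau_k$, and let $\nu_\infty$ be Lebesgue measure. Define

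$$\psi_{w,K}=\int w(\tau)a_\tau\,d\nu_K,\qquad H_K(w)=\int wh\,d\nu_K,\qquad V_K(w)=\frac{\mathbb E\psi_{w,K}^2}{H_K(w)^2}.$$

The first integral converges in $L^2$, and $H_K(w)=\mathbb E\ell\psi_{w,K}$. We drop the subscript $K$ when $K=\infty$.

**Theorem 1.** *Suppose A1–A3 hold and the weights track $w$. If $K=K_n\to\infty$, at any rate, then*
$$\sqrt n(\hat\theta-\theta^0)\xrightarrow{d}N\big(0,V(w)\Sigma^{-1}\big).$$
*If $K$ is fixed and $H_K(w)>0$, the same holds with $V_K(w)$.*

## 3. Efficiency of Reciprocal-Risk Weights

Define the normalized geometric mean of the risks,

$$s=\exp\int\log\frac R\gamma=\sqrt{2\pi e}\,\exp\int\log R .$$

It is finite and positive, even when $\sigma=\infty$.

**Theorem 2.** *Under A1–A3,*
$$V(1/R)\ \le\ \Big(\int \frac hR\Big)^{-1}\ \le\ s^2\ \le\ \sigma^2 .$$
*We have $V(1/R)=\sigma^2$ if and only if $\varepsilon$ is normal and the least squares slopes, with suitable intercepts, minimize the check risk at every level. The normal-score weights also satisfy $V(1/\gamma)\le s^2$.*

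In particular, the improvement on least squares is strict whenever the overlap is not complete. The bound $s^2$ can be estimated from the weights themselves. Let $\hat\Sigma$ be the sample covariance of the residuals from regressing $x$ on $z$, and put

$$\hat s=\sqrt{2\pi e}\,\Big\{\prod_{k=1}^K\hat R(\tau_k)\Big\}^{1/K}.$$

**Corollary 1.** *Suppose A1–A3 hold, $K_n\to\infty$, and the weights are those of Lemma 2. For $c\ne0$, the interval*
$$c^T\hat\theta\ \pm\ \Phi^{-1}(1-\alpha/2)\,\hat s\,(c^T\hat\Sigma^{-1}c/n)^{1/2}$$
*has limiting coverage at least $1-\alpha$. If $\sigma<\infty$, the ratio of its length to that of the least squares interval converges in probability to $s/\sigma\le1$.*

One could also balance the losses with another function of the risk, such as $R^{-1/2}$. No such rule has the guarantee of Theorem 2.

**Proposition 1.** *Let $\chi:(0,\infty)\to(0,\infty)$ be continuous, with $r\chi(r)$ bounded near $0$. Then $V(\chi\circ R)\le\sigma^2$ in every model satisfying A1–A3 if and only if $\chi(r)$ is proportional to $1/r$.*

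For fixed $K$ there can be no general guarantee, since the density may nearly vanish at all $K$ quantiles. A shape condition restores one.

**Theorem 3.** *Suppose A1–A3 hold and $1/h$ is finite and convex on $(0,1)$. Then, for every $K\ge1$,*
$$V_K(1/R)\le(1+1/K)^2\sigma^2 .$$

When $z=1$ and $\{f>0\}$ is an interval, the derivative of $1/h$ at $\tau$ is half the derivative of $f^{-2}$ at the $\tau$th quantile. The condition then says that $f^{-2}$ is convex, which holds for log-concave and Student densities. In this class the efficiency is at least 0.87 with 14 levels, already above the limiting guarantee 0.864 for equal weights. With 19 levels it exceeds 0.90.

We next compare reciprocal-risk weights with fixed weights. Take $z=1$ and the error density

$$f_t=\phi\cdot(1+tg),$$

where $g\not\equiv0$ is bounded, has a bounded continuous derivative, and satisfies $\int_{\mathbb R}g\phi=0$. Let $\mathrm{He}_j$ be the monic Hermite polynomials and $c_j=(j!)^{-1/2}\int_{\mathbb R}g\,\mathrm{He}_j\,\phi$. A subscript $t$ marks quantities computed under $f_t$.

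**Theorem 4.** *As $t\to0$,*
$$\frac{\sigma_t^2}{V_t(1/R_t)}=1+t^2\sum_{j\ge3}\Big\{2+\frac{j-2}{(j-1)^2}\Big\}c_j^2+o(t^2),$$
$$\frac{\sigma_t^2}{V_t(1/\gamma)}=1+t^2\sum_{j\ge3}\Big\{2-\frac1j\Big\}c_j^2+o(t^2).$$
*For every such $g$ and every fixed weight function $w$, we have $V_t(1/R_t)<V_t(w)$ for all sufficiently small $t\ne0$.*

The proof shows that the corresponding coefficient for the information bound is $j$. In the skewness component, $j=3$, reciprocal-risk weights thus recover $3/4$ of the possible gain over least squares, and normal scores recover $5/9$. In the kurtosis component, $j=4$, the fractions are $5/9$ and $7/16$.

The comparison with normal scores does not extend to all distributions. For errors distributed as $(1-\delta)N(0,1)+\delta N(0,\delta^{-4})$, we have $\delta R(\tau)\to\phi(0)$ and $h(\tau)\to\gamma(\tau)$ as $\delta\to0$. The weights become equal, and dominated convergence gives $V(1/R)\to\pi/3$, while $V(1/\gamma)\to1$.

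## 4. Examples

### 4.1. Classical linear regression model

Let $z=1$, and let $\{f>0\}$ be an interval. The Stein kernel of the error law is

$$T(u)=\frac1{f(u)}\int_u^\infty(r-\mathbb E\eta)f(r)\,dr .$$

By (A.1) and (A.6) below, $\psi_{1/R}$ is a function of $\eta$ with derivative $1/T$. The estimator therefore behaves like the M-estimator whose loss has second derivative $1/T$. Table 1 gives the score, up to an affine transformation, and the efficiency computed from $V(1/R)=\operatorname{Var}\psi(\eta)/\{\mathbb E\psi'(\eta)\}^2$.

**Table 1.** Asymptotic efficiency relative to least squares as $K\to\infty$.

| Error law | Score $\psi(u)$ | Reciprocal-risk weights | Equal weights | Upper bound $\sigma^2I$ |
|---|---|---|---|---|
| Normal | $u$ | 1.00 | 0.95 | 1.00 |
| Beta(3, 3) | $\log\{u/(1-u)\}$ | 1.13 | 0.87 | 1.43 |
| Gamma(3) | $\log u$ | 1.90 | 1.27 | 3.00 |
| Double exponential | $\operatorname{sign}(u)\log(1+\lvert u\rvert)$ | 1.34 | 1.50 | 2.00 |
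| $t(4)$ | $\arctan(u/2)$ | 1.31 | 1.40 | 1.43 |

Equal weights are better for the last two laws, but fall below least squares for the first two.

### 4.2. Linear location-scale model

Let $\eta=z^T\beta+(z^T\kappa)\zeta$. Suppose that $z^T\kappa$ is bounded below by a positive constant, and that $\zeta$ is independent of $z$ with finite variance and Fisher information. The quantile slopes of the covariates that enter the scale then vary with $\tau$. Using the subscript $\zeta$ for the classical model with error $\zeta$,

$$R=\mathbb E(z^T\kappa)\,R_\zeta,\qquad h=\mathbb E\{(z^T\kappa)^{-1}\}\,h_\zeta ,$$

and hence

$$\frac{\sigma^2}{V(1/R)}=\frac{\sigma_\zeta^2}{V_\zeta(1/R_\zeta)}\cdot\mathbb E\{(z^T\kappa)^2\}\,\big[\mathbb E\{(z^T\kappa)^{-1}\}\big]^2 .$$

By Jensen's inequality, a nonconstant scale increases the advantage over least squares. Convexity of $1/h$ is inherited from $1/h_\zeta$, so Theorem 3 carries over as well.

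## 5. Concluding Remarks

The reciprocal-risk rule was introduced to balance losses of different sizes. For equally spaced check losses it also has the best possible worst-case efficiency relative to least squares, and it supplies a conservative standard error.

Our results concern the coefficients shared by all levels, with the overlap known and the number of covariates fixed. We have not treated selection of the overlap when $K$ grows, or partially overlapping designs that violate A1. We also do not know whether $V(1/R)\le V(1/\gamma)$ for every log-concave error density.

## Appendix: Proofs

By reparametrizing the $b_k$, we may write the residuals in (1.1) as $\eta_i-v_i^T(\theta-\theta^0)-z_i^Tb_k$. For an integrable variable $U$ with quantile function $Q_U$,

$$R_U(\tau):=\min_c\mathbb E\rho_\tau(U-c)=\int(\tau-1\{r<\tau\})Q_U(r)\,dr=\int_\tau^1(Q_U-\mathbb EU). \tag{A.1}$$

Comparing sums with integrals gives

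$$\sup_K\int m^{-3/4}d\nu_K<\infty,\qquad \lim_{\delta\to0}\sup_K\int_{\{m<\delta\}}m^{-3/4}d\nu_K=0. \tag{A.2}$$

### A.1. Proof of Lemma 1

(a) The risk $b\mapsto\mathbb E\rho_\tau(\eta-z^Tb)$ is convex, differentiable, and coercive. Its set $B_\tau$ of minimizers is nonempty and compact. If $\tau_j\to\tau\in(0,1)$, the risks converge locally uniformly, so $\operatorname{dist}(b_{\tau_j},B_\tau)\to0$. Put

$$\pi(b,b')=P\{(\eta-z^Tb)(\eta-z^Tb')\le0\}.$$

This function is continuous because $\eta$ has a conditional density.

If $b,b'\in B_\tau$, the risk is constant on the segment joining them. The convex loss is then almost surely affine on that segment, so the residual does not change sign on it. Thus $\pi=0$ on $B_\tau\times B_\tau$. Uniqueness and continuity of $a_\tau$ follow from

$$\|a_\tau-a_{\tau'}\|_{L^2}\le|\tau-\tau'|+\pi(b_\tau,b_{\tau'})^{1/2}.$$

The first-order condition for the intercept is $P(\eta<z^Tb_\tau)=\tau$. This gives the first three moment relations, since two events of probabilities $\tau$ and $\tau'$ intersect with probability at most $\min(\tau,\tau')$. Finally, $f'(\cdot\mid z)$ is integrable with integral zero for almost every $z$. Hence $\mathbb E(\ell a_\tau\mid z)=f(z^Tb_\tau\mid z)$.

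(b) $R$ is concave as an infimum of affine functions of $\tau$, and positive by A3. Since $R\le R_\eta$, it tends to zero at both endpoints. As $C$ is the Green function of $-d^2/d\tau^2$ with zero boundary values, the equality in (2.1) follows.

Fix $\tau$ and let $U=\eta-z^Tb_\tau$. Its density $\mathbb Ef(\cdot+z^Tb_\tau\mid z)$ is continuous, by dominated convergence and the bound $\sup_uf(u\mid z)\le\mathbb E(|\ell|\mid z)$. Therefore

$$\mathbb E\rho_\tau(U-u)=R(\tau)+\tfrac12h(\tau)u^2+o(u^2).$$

Now $R(\tau\pm\delta)\le\mathbb E\rho_{\tau\pm\delta}(U\mp c\delta)$ for every real $c$, and $\rho_{\tau\pm\delta}(u)=\rho_\tau(u)\pm\delta u$. Adding the two bounds gives

$$R(\tau+\delta)+R(\tau-\delta)-2R(\tau)\le\{h(\tau)c^2-2c\}\delta^2+o(\delta^2).$$

For almost every $\tau$, the left side is $-\dot\mu(\tau)\delta^2+o(\delta^2)$, where $\dot\mu(\tau)<\infty$ is the density of the absolutely continuous part of $\mu$. Thus $\dot\mu\ge\sup_c(2c-hc^2)$ almost everywhere. This forces $h>0$ and $\dot\mu\ge1/h$ almost everywhere. ∎

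### A.2. Proof of Lemma 2

The empirical risk is convex in $(\theta,b)$ and affine in $\tau$. It therefore converges almost surely to the population risk, uniformly in $\tau$ and locally uniformly in $(\theta,b)$. The limit is coercive for each $\tau\in(0,1)$, so $\hat R(\tau)\to R(\tau)$. Concavity makes this convergence locally uniform in $\tau$. Since $2m(\tau)\rho_{1/2}\le\rho_\tau\le2\rho_{1/2}$,

$$2m(\tau)\hat R(1/2)\le\hat R(\tau)\le2\hat R(1/2), \tag{A.3}$$

and the same holds for $R$. Both tracking conditions follow.

For a penalized fit, $\hat R_k\ge\hat R(\tau_k)$. Also, $\hat R_k$ is at most the empirical risk at $(\theta^0,b_{\tau_k})$ plus $\lambda_n\|(\theta^0,b_{\tau_k})\|_1$. The vectors $b_\tau$ are bounded on $\{m\ge\delta\}$, so this upper bound is $R(\tau_k)+o_p(1)$ uniformly there. ∎

### A.3. Proof of Theorem 1

We use contiguity to obtain asymptotic linearity, as in Jurečková (1969). For $d\in\mathbb R^p$, put $\eta_i^d=\eta_i-v_i^Td/\sqrt n$.

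*Step 1: contiguity.* By A3, $\sqrt{f(\cdot\mid z)}$ is locally absolutely continuous, and its derivative $-\ell\sqrt f/2$ lies in $L^2(d\eta\,dP_z)$. Translation in $\eta$ is continuous in this space. Since $\mathbb E|v|^2<\infty$, dominated convergence shows that the family $f(\eta+v^Tt\mid z)$ is differentiable in quadratic mean at $t=0$.

The law of $(v_i,z_i,\eta_i^d)_{i\le n}$ is therefore contiguous to that of $(v_i,z_i,\eta_i)_{i\le n}$; see van der Vaart (1998, Theorem 7.2 and Example 6.5). Consequently, a statistic that is $o_p(1)$ or $O_p(1)$ remains so when each $\eta_i$ is replaced by $\eta_i^d$.

*Step 2: linearity for a fixed score.* For a square-integrable function $g(\eta,z)$, let

$$G_n(g,d)=n^{-1/2}\sum_iv_i\,g(\eta_i^d,z_i).$$

By A1, $\mathbb E|G_n(g,0)|^2=\operatorname{tr}(\Sigma)\mathbb Eg^2$. Step 1 then gives

$$\mathbb Eg_n^2\to0\quad\Longrightarrow\quad G_n(g_n,d)=o_p(1) \tag{A.4}$$

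for nonrandom $g_n$. We claim that

$$G_n(g,d)=G_n(g,0)-\mathbb E(\ell g)\,\Sigma d+o_p(1). \tag{A.5}$$

For smooth compactly supported $g$, this follows from the mean value theorem, dominated convergence, the law of large numbers, and the identity $\mathbb E\partial_\eta g=\mathbb E\ell g$. For general $g$, take such functions $g_j\to g$ in $L^2$. Let $j_n\to\infty$ so slowly that (A.5) holds along $g_{j_n}$, and apply (A.4) to $g-g_{j_n}$.

*Step 3: regression rank scores.* Linear programming duality gives

$$D_n(d,\tau):=\min_b\sum_i\rho_\tau(\eta_i^d-z_i^Tb)=\max\Big\{\sum_ia_i\eta_i^d:\ a\in[\tau-1,\tau]^n,\ \sum_ia_iz_i=0\Big\}.$$

Let $\hat a(d,\tau)$ be the maximizer of smallest Euclidean norm. It is a measurable function of $(\eta_i^d,z_i)_{i\le n}$. Its coordinates sum to zero and lie in $[\tau-1,\tau]$, so $n^{-1}\sum_i\hat a_i^2\le m(\tau)$. Put

$$\Delta_n(\tau)^2=\mathbb E\,\frac1n\sum_i\{\hat a_i(0,\tau)-a_\tau(\eta_i,z_i)\}^2\le4m(\tau).$$

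We show that $\Delta_n\to0$ locally uniformly. Let $\tau^{(n)}\to\tau\in(0,1)$, and let $\hat b$ be a primal solution at $(0,\tau^{(n)})$. By convexity and the law of large numbers, $\operatorname{dist}(\hat b,B_\tau)\to0$ almost surely. Hence $\pi(\hat b,b_{\tau^{(n)}})\to0$.

By complementary slackness, the $i$th difference in $\Delta_n(\tau^{(n)})$ vanishes unless

$$(\eta_i-z_i^T\hat b)(\eta_i-z_i^Tb_{\tau^{(n)}})\le0.$$

The events defining $\pi$ form a Vapnik–Chervonenkis class, so the proportion of such indices tends to zero almost surely. Each difference is at most 1 in absolute value. Thus $\Delta_n(\tau^{(n)})\to0$, as required.

Let $S_n(d,\tau)=n^{-1/2}\sum_iv_i\hat a_i(d,\tau)$. The vector $\hat a(0,\tau)$ is independent of $(v_i)_{i\le n}$, so

$$\mathbb E|S_n(0,\tau)-G_n(a_\tau,0)|^2=\operatorname{tr}(\Sigma)\Delta_n(\tau)^2,\qquad \mathbb E|G_n(a_\tau,0)|^2=\operatorname{tr}(\Sigma)m(\tau).$$

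Define

$$E_n(d)=\int\frac{|S_n(d,\tau)-G_n(a_\tau,d)|}{m(\tau)}\,d\nu_K,\qquad F_n(d)=\int\frac{|G_n(a_\tau,d)|}{m(\tau)^{5/4}}\,d\nu_K .$$

Taking expectations and using (A.2) gives $E_n(0)=o_p(1)$ and $F_n(0)=O_p(1)$. By Step 1, $E_n(d)=o_p(1)$ and $F_n(d)=O_p(1)$ for every $d$.

*Step 4: the estimated weights.* Let $S_n(d)=(K+1)^{-1}\sum_k\hat w_kS_n(d,\tau_k)$. Then

$$|S_n(d)-G_n(\psi_{w,K},d)|\le E_n(d)\max_k m(\tau_k)\hat w_k+F_n(d)\max_km(\tau_k)^{5/4}|\hat w_k-w(\tau_k)| .$$

By tracking, the first maximum is $O_p(1)$ and the second is $o_p(1)$. The right side is therefore $o_p(1)$.

If $K_n\to\infty$, then $\psi_{w,K}\to\psi_w$ in $L^2$ by Lemma 1(a) and (A.2). In that case let $(\psi,H)=(\psi_w,H(w))$. For fixed $K$, let $(\psi,H)=(\psi_{w,K},H_K(w))$. In both cases $H>0$, and (A.4) and (A.5) give

$$S_n(d)=G_n(\psi,0)-H\Sigma d+o_p(1).$$

*Step 5: the minimizer.* The vector $\sqrt n(\hat\theta-\theta^0)$ minimizes the convex function

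$$M_n(d)=(K+1)^{-1}\sum_k\hat w_kD_n(d,\tau_k),$$

and $-S_n(d)$ is a subgradient of $M_n$ at $d$. For each integer $r\ge1$,

$$-\frac1r\sum_{j=0}^{r-1}d^TS_n(jd/r)\le M_n(d)-M_n(0)\le-\frac1r\sum_{j=1}^{r}d^TS_n(jd/r).$$

Letting $n\to\infty$ and then $r\to\infty$, we obtain, for each $d$,

$$M_n(d)-M_n(0)=-d^TG_n(\psi,0)+\tfrac12Hd^T\Sigma d+o_p(1).$$

When random convex functions have such a pointwise expansion, with a tight linear term and a positive definite quadratic term, their minimizers are within $o_p(1)$ of the minimizer of the quadratic (Hjort and Pollard (1993, Basic Corollary)). Hence

$$\sqrt n(\hat\theta-\theta^0)=(H\Sigma)^{-1}G_n(\psi,0)+o_p(1).$$

Since $G_n(\psi,0)\xrightarrow{d}N(0,\mathbb E\psi^2\,\Sigma)$, the theorem follows. ∎

### A.4. Proofs of Theorem 2, Corollary 1, and Proposition 1

When $z=1$ and $\eta$ has distribution function $F$, we have $a_\tau=\tau-1\{F(\eta)<\tau\}$. It follows that

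$$\psi_w=\Psi_w(F(\eta)),\qquad \Psi_w'=w,\qquad\int\Psi_w=0. \tag{A.6}$$

Here $\Psi_w(r)=\int w(\tau)(\tau-1\{r<\tau\})d\tau$. In particular, $\Psi_{1/\gamma}=\Phi^{-1}$.

*Proof of Theorem 2.* For nonnegative functions, put

$$\mathcal C(g_1,g_2)=\iint C(\tau,\tau')g_1(\tau)g_2(\tau')\,d\tau\,d\tau'.$$

This form satisfies the Cauchy–Schwarz inequality because $C$ is a covariance kernel. By Lemma 1(a), $\mathbb E\psi_w^2\le\mathcal C(w,w)$. Multiply the inequality

$$2g(\tau)g(\tau')\le g(\tau)^2\frac{h(\tau)}{h(\tau')}+g(\tau')^2\frac{h(\tau')}{h(\tau)}$$

by $C(\tau,\tau')\ge0$, integrate, and use (2.1). This gives

$$\mathcal C(g,g)\le\int g^2Rh. \tag{A.7}$$

With $g=1/R$ we obtain $\mathbb E\psi_{1/R}^2\le\int h/R=H(1/R)$, which is the first inequality of the theorem.

Next, $\gamma''=-1/\gamma$ and $\gamma$ vanishes at the endpoints. Hence $\gamma(\tau)=\int C(\tau,\tau')/\gamma(\tau')\,d\tau'$ and $\mathcal C(1/\gamma,1/\gamma)=1$. For $\delta>0$, let $g=\gamma(Rh)^{-1}1\{Rh\ge\delta\}$ and $X=\int g\gamma<\infty$. Then

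$$X=\mathcal C(g,1/\gamma)\le\mathcal C(g,g)^{1/2}\le\Big(\int g^2Rh\Big)^{1/2}=X^{1/2}.$$

Letting $\delta\to0$ gives $\int\gamma^2/(Rh)\le1$.

The functions $\log R$ and $\log\gamma$ are integrable, and $h\le(Im)^{1/2}$ is bounded. The last inequality therefore shows that $\log h$ is integrable. By Jensen's inequality, $\int\log\{\gamma^2/(Rh)\}\le0$, that is,

$$\int\log(h/\gamma)\ge-\log s. \tag{A.8}$$

Two more applications of Jensen's inequality give

$$H(1/R)\ge\exp\int\log(h/R)\ge s^{-2},\qquad H(1/\gamma)\ge\exp\int\log(h/\gamma)\ge s^{-1}.$$

These prove the second inequality and the assertion about $1/\gamma$.

Finally, suppose $\sigma<\infty$. Since $R\le R_\varepsilon$, Jensen's inequality, (A.1), and Cauchy–Schwarz give

$$s\le\int\frac R\gamma\le\int\frac{R_\varepsilon}\gamma=\int Q_\varepsilon\,\Phi^{-1}\le\sigma. \tag{A.9}$$

The interchange of integrals is justified by $\int m^{1/2}/\gamma<\infty$.

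If $V(1/R)=\sigma^2$, then equality holds throughout (A.9). Thus $Q_\varepsilon=\sigma\Phi^{-1}$ and $R=R_\varepsilon$, which are the two stated conditions. Conversely, these conditions give $R=\sigma\gamma$, $h=\gamma/\sigma$, and $\psi_{1/R}=\varepsilon/\sigma^2$. Hence $V(1/R)=\sigma^2$. ∎

When $z=1$, both analytic inequalities in this proof are known in other forms. Inequality (A.7) is the weighted Poincaré inequality for the Stein kernel; see Saumard (2019) and the earlier work discussed there. The function $R$ is the density-quantile function of the log-concave law associated with the moment map of the centered error (Cordero-Erausquin and Klartag (2015); Fathi (2019)). Inequality (A.8) is the inverse log-Sobolev inequality of Artstein-Avidan et al. (2012) for that law. Lemma 1 makes both available under partial overlap and misspecification.

*Proof of Corollary 1.* By (A.3), $|\log\hat R(\tau)|\le\log\{1/m(\tau)\}+O_p(1)$ uniformly in $\tau$. Together with (A.2) and the locally uniform convergence of $\hat R$, this gives $\hat s\to s$ in probability. Also $\hat\Sigma\to\Sigma$ in probability. Theorems 1 and 2 complete the proof. ∎

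*Proof of Proposition 1.* Sufficiency is Theorem 2. For necessity, take $z=1$ and $\eta\sim N(0,\sigma^2)$. Then $\ell=\eta/\sigma^2$, so Cauchy–Schwarz gives $V(w)\ge\sigma^2$, with equality only if $\psi_w$ is proportional to $\eta$. By (A.6), this requires $w\gamma$ to be constant. Taking $w=\chi(\sigma\gamma)$ shows that $r\chi(r)$ is constant on $(0,\sigma\phi(0)]$, and $\sigma$ is arbitrary. ∎

### A.5. Proof of Theorem 3

We may assume $\sigma<\infty$. Put $\tau_0=0$ and $\tau_{K+1}=1$. Let $\Lambda_k$ be the piecewise linear function equal to 1 at $\tau_k$ and to 0 at the other grid points. By convexity and Jensen's inequality,

$$\int\frac{\Lambda_k}h\ge\frac1{(K+1)h(\tau_k)}. \tag{A.10}$$

Since $C(\tau_k,\cdot)=\sum_lC(\tau_k,\tau_l)\Lambda_l$, inequalities (A.10) and (2.1) give

$$\int \frac{C(\tau_k,\tau')}{h(\tau')}\,\nu_K(d\tau')\le R(\tau_k).$$

The proof of (A.7) now applies with $\nu_K$ in place of Lebesgue measure. Hence $V_K(1/R)\le1/H_K(1/R)$.

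By concavity, $\sum_kR(\tau_k)\Lambda_k\le R$. So (A.10) and Lemma 1(b) give $\int(R/h)\,d\nu_K\le\int R\,d\mu$. By (A.1), $R_\varepsilon(\tau)=\int C(\tau,\tau')\,dQ_\varepsilon(\tau')$. Using $R\le R_\varepsilon$ twice and the symmetry of $C$,

$$\int R\,d\mu\le\int R_\varepsilon\,d\mu=\int R\,dQ_\varepsilon\le\iint C\,dQ_\varepsilon\,dQ_\varepsilon=\sigma^2 .$$

The last equality is Hoeffding's variance identity. By Cauchy–Schwarz,

$$\Big(\frac K{K+1}\Big)^2\le\int\frac hR\,d\nu_K\int\frac Rh\,d\nu_K\le H_K(1/R)\,\sigma^2 ,$$

and the result follows. ∎

### A.6. Proof of Theorem 4

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\phi)$, and write $u$ for the identity function. If $\langle k,1\rangle=0$ and $|k(u)|\le \text{const}\cdot(1+|u|)$, then

$$(\mathcal Sk)(u)=\phi(u)^{-1}\int_u^\infty k\phi$$

is bounded. Integration by parts gives

$$\langle\mathcal Sk,\mathrm{He}_{l-1}\rangle=\langle k,\mathrm{He}_l\rangle/l,\qquad l\ge1. \tag{A.11}$$

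*A general expansion.* The score of $f_t$ is $\ell_t=u-tg'+O(t^2)$, uniformly in $u$. Suppose that $\psi_t$ is centered under $f_t$ and that, up to an additive constant,

$$\psi_t=u+t\xi+o(t)\quad\text{in }L^2(\phi).$$

Put $V_t=\mathbb E_t\psi_t^2/(\mathbb E_t\ell_t\psi_t)^2$. Then $I_t-1/V_t$ is the squared $L^2(f_t)$ distance from $\ell_t$, or equivalently from $\ell_t-\psi_t$, to the span of $1$ and $\psi_t$. Since $f_t/\phi\to1$ uniformly,

$$I_t-1/V_t=t^2\sum_{l\ge2}\frac{\langle g'+\xi,\mathrm{He}_l\rangle^2}{l!}+o(t^2). \tag{A.12}$$

Note that $\langle g',\mathrm{He}_l\rangle=\langle g,\mathrm{He}_{l+1}\rangle$. With $j=l+1$, this gives $\langle g',\mathrm{He}_l\rangle^2/l!=jc_j^2$. Least squares corresponds to $\xi=0$, so

$$I_t-\sigma_t^{-2}=t^2\sum_{j\ge3}jc_j^2+o(t^2). \tag{A.13}$$

*Reciprocal-risk weights.* The mean of $f_t$ is $tc_1$. By (A.1) and (A.6),

$$\psi_t'=\frac{f_t}{R_t\circ F_t}=\frac{1+tg}{1+t\,\mathcal S(ug-c_1)-t^2c_1\,\mathcal Sg}=1+t\{g-\mathcal S(ug-c_1)\}+O(t^2),$$

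uniformly in $u$. Thus the expansion holds with $\xi'=g-\mathcal S(ug-c_1)$. Using (A.11) and $u\,\mathrm{He}_l=\mathrm{He}_{l+1}+l\,\mathrm{He}_{l-1}$,

$$\langle\xi,\mathrm{He}_l\rangle=\langle\xi',\mathrm{He}_{l-1}\rangle=\langle g,\mathrm{He}_{l-1}\rangle-\frac{\langle g,u\,\mathrm{He}_l\rangle}l=-\frac{\langle g',\mathrm{He}_l\rangle}l .$$

Subtract (A.12) from (A.13). The coefficient of $t^2c_j^2$ in $1/V_t-\sigma_t^{-2}$ is

$$j\Big\{1-\Big(1-\frac1{j-1}\Big)^2\Big\}=2+\frac{j-2}{(j-1)^2}.$$

*Normal-score weights.* Here $\psi_t=\Phi^{-1}\circ F_t$ with $F_t=\Phi-t\phi\,\mathcal Sg$, so

$$\partial_t\psi_t=-\phi\,\mathcal Sg/\gamma(F_t).$$

For small $t$ we have $F_t=(\Phi+F_{2t})/2$, and concavity gives $\gamma(F_t)\ge\phi/2$. By bounded convergence, the expansion holds with $\xi=-\mathcal Sg$. By (A.11), $\langle\xi,\mathrm{He}_l\rangle=-\langle g',\mathrm{He}_l\rangle/(l+1)$. The coefficient of $t^2c_j^2$ is now $j\{1-(1-1/j)^2\}=2-1/j$. Since $\sigma_t\to1$, both stated expansions follow.

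*Comparison.* A bounded nonconstant function is not a polynomial, so $c_j\ne0$ for some $j\ge3$. This proves the last assertion when $w$ is proportional to $1/\gamma$.

For any other $w$, the proof of Proposition 1 gives $V_0(w)>1$. The numerator of $V_t(w)$ does not depend on $t$, by (A.6). Its denominator is continuous at $t=0$, because $h_t\to\gamma$ pointwise and $h_t\le(I_tm)^{1/2}$. Hence $V_t(w)\to V_0(w)>1$, while $V_t(1/R_t)\to1$. ∎

## References

Artstein-Avidan, S., Klartag, B., Schütt, C. and Werner, E. (2012). Functional affine-isoperimetry and an inverse logarithmic Sobolev inequality. *J. Funct. Anal.* **262**, 4181–4204.

Bradic, J., Fan, J. and Wang, W. (2011). Penalized composite quasi-likelihood for ultrahigh dimensional variable selection. *J. Roy. Statist. Soc. Ser. B* **73**, 325–349.

Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *Ann. Math. Statist.* **29**, 972–994.

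Cordero-Erausquin, D. and Klartag, B. (2015). Moment measures. *J. Funct. Anal.* **268**, 3834–3866.

Fathi, M. (2019). Stein kernels and moment maps. *Ann. Probab.* **47**, 2172–2185.

Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Gastwirth, J. L. and Wolff, S. S. (1968). An elementary method for obtaining lower bounds on the asymptotic power of rank tests. *Ann. Math. Statist.* **39**, 2128–2130.

Ghosh, A., Deb, N., Karmakar, B. and Sen, B. (2026). Robustness and efficiency of Rosenbaum's rank-based estimator in randomized trials: a design-based perspective. arXiv:2111.15524, version of February 2026.

Gutenbrunner, C. and Jurečková, J. (1992). Regression rank scores and regression quantiles. *Ann. Statist.* **20**, 305–330.

Gutenbrunner, C., Jurečková, J., Koenker, R. and Portnoy, S. (1993). Tests of linear hypotheses based on regression rank scores. *J. Nonparametr. Statist.* **2**, 307–331.

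Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report; arXiv:1107.3806.

Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the t-test. *Ann. Math. Statist.* **27**, 324–335.

Jurečková, J. (1969). Asymptotic linearity of a rank statistic in regression parameter. *Ann. Math. Statist.* **40**, 1889–1900.

Koenker, R. (1984). A note on L-estimates for linear models. *Statist. Probab. Lett.* **2**, 323–325.

Saumard, A. (2019). Weighted Poincaré inequalities, concentration inequalities and tail bounds related to Stein kernels in dimension one. *Bernoulli* **25**, 3978–4006.

Shin, S., Fine, J. and Liu, Y. (2016). Adaptive estimation with partially overlapping models. *Statist. Sinica* **26**, 235–253.

Tu, J., Wu, S., Zhang, Y. and Zhou, W.-X. (2026). Generalized rank regression. arXiv:2605.23318.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

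Zou, H. and Yuan, M. (2008). Composite quantile regression and the oracle model selection theory. *Ann. Statist.* **36**, 1108–1126.
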